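\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dOne}{\mathds{1}}

\title{The Price of Revisiting Tasks in\\ Bandit-Based Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowdsourced task is usually labeled several times, but not twice by the same worker. The regret analysis of bandit-based task assignment leaves this constraint out. We add it, and compare a strategy with the best ranking of workers for each task type. Losses are adversarial, fixed for each task-worker pair, and observed when a label is bought. Each task is requested at most $M$ times, and requests for different tasks may be interleaved. We show that sublinear regret is impossible for $M\ge2$: every strategy can be forced to incur $1+\frac12+\dots+\frac1M$ times the loss of the best ranking. If the unknown schedule of requests is fixed in advance, this is tight up to a constant. We attain a factor $O(\log M)$, independent of the numbers of workers and task types, with an additive term that grows as the square root of the budget. For schedules that react to the collected labels, such as uncertainty sampling, we attain $O(\log^2M)$. For $M=2$, the optimal factor is exactly $3/2$ for both kinds of schedule.
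\end{abstract}

\section{Introduction}
\label{sec:intro}

Labels bought from a crowd are noisy, so a requester normally buys several for each task and combines them \citep{dawid79}. These labels should come from different people. A worker who has answered a question has nothing to add when asked it again.

Which workers to ask can be learned while the labels are being collected \citep{donmez09,chen13}. \citet{zhang15} treat this as an adversarial contextual bandit problem. Their method, \emph{bandit-based task assignment} (BBTA), repeatedly returns to the task whose vote is least certain and draws a worker for it by exponential weighting. Their analysis regards the resulting sequence of tasks as an external input. With $S$ task types, $K$ workers, a budget of $T$ labels and no initial exploration phase, it bounds the regret by $2\sqrt{SKT\ln K}$.

The benchmark in this bound uses one worker per task type. If a task is requested fifteen times, as happens on average at the largest budget in the benchmark experiments of \citet{zhang15}, it buys the same worker's answer fifteen times. The sampling rule of BBTA may also repeat a worker. Once repetition is excluded, the natural benchmark is a \emph{ranking} for each task type, whose $r$-th worker supplies the $r$-th label of a task.

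In this paper, we ask how much of the guarantee of BBTA extends to that benchmark. If all labels of a task are requested together, this is a bandit problem with multiple plays, and sublinear regret is known \citep{kale10,wang21}. The difficulty comes from returning to tasks later. A strategy must use up one worker on each of many tasks before it learns which of them will need another.

We assume that every task-worker pair has a fixed loss, and that no task is requested more than $M$ times. We study the smallest factor $c$ for which a strategy can guarantee $c$ times the loss of the best ranking plus $o(T)$. Sublinear regret corresponds to $c=1$, and existing results on sleeping bandits give $c=M$ (Section~\ref{sec:exist}). We prove the following.
\begin{itemize}
\item No strategy attains a factor below $H_M=1+\frac12+\dots+\frac1M$, even with one task type and a schedule fixed in advance (Theorem~\ref{thm:lower}).
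\item A factor $O(\log M)$ is attainable for fixed schedules, so the optimal factor there is $\Theta(\log M)$. A factor $O(\log^2M)$ is attainable for reactive schedules (Theorem~\ref{thm:upper}).
\item For $M=2$, the factor $H_2=3/2$ is attained, even for reactive schedules (Theorem~\ref{thm:two}).
\end{itemize}
The upper bounds serve to locate the limit. We do not claim that the strategies are computationally efficient, and we report no experiments.

Section~\ref{sec:method} gives the model and our main strategy, and Section~\ref{sec:theory} gives the lower and upper bounds. Section~\ref{sec:exist} compares them with earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Task Assignment without Repeated Labels}
\label{sec:method}

We first define the problem and then describe the strategy behind Theorem~\ref{thm:upper}. The lower bound needs only Section~\ref{sec:model}.

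\subsection{Problem Formulation}
\label{sec:model}

Write $[n]=\{1,\ldots,n\}$ and $y_+=\max\{y,0\}$. Throughout, $2\le M\le K$ and
\[
\lambda=1+\ln(2M).
\]
There are finitely many tasks and $K$ workers. Task $i$ has an observable context $s_i\in[S]$, which is its type. The label of worker $j$ for task $i$ has a loss $l_{i,j}\in[0,1]$. These losses are arbitrary and are fixed before the process starts.

The process has at most $T$ steps. At step $t$, a \emph{schedule} requests a label for a task $i_t$. The strategy selects a worker $j_t$ who has not yet labeled this task, and observes $l_{i_t,j_t}$. The total number of requests for task $i$ is $m_i\le M$. The strategy knows $S$, $K$, $M$ and $T$, but not the future requests.

A schedule is \emph{fixed} if its sequence of requests is chosen in advance. It is \emph{reactive} if each request may depend on the losses and on everything that happened at earlier steps. Fixed schedules are a special case of reactive ones. The least-confidence rule of BBTA, capped at $M$ labels per task, is reactive.

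A \emph{ranking policy} $g$ assigns a list $(g_1(s),\ldots,g_M(s))$ of distinct workers to each context $s$. As in \citet{zhang15}, the benchmark is evaluated on the requests that actually occurred. The losses of the strategy and of $g$ are
\[
L=\sum_t l_{i_t,j_t},\qquad L_g=\sum_i\sum_{k=1}^{m_i}l_{i,g_k(s_i)}.
\]
For given $S$, $K$ and $M$, a factor $c$ is \emph{attainable} for a class of schedules if there are strategies with
\[
\bE[L]\le c\,\bE[L_g]+o(T)
\]
uniformly over the tasks, the schedules in the class, and the ranking policies $g$.

Our strategy keeps a growing \emph{shortlist} $B$ of workers for each task. At the $r$-th request it makes sure that $|B|\ge r$, so that some member of $B$ has not been asked yet. For each context $s$ and each $r$, it keeps exponential weights $\mu$ on the set $\Pi_r$ of lists $\pi=(\pi_1,\ldots,\pi_r)$ of distinct workers. The \emph{credit phase} turns $\mu$ into a fractional shortlist, and the \emph{shortlist phase} rounds it. The cost of extending the shortlist is charged to the lists that recommended the extension. Occasional random probes estimate these charges. Algorithm~\ref{alg} gives the pseudo code.

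\begin{algorithm}[t]
\caption{Shortlist-Based Task Assignment}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $S,K,M,T$, and Rule I or Rule II with its constant $\kappa$.
\STATE Set $b=\kappa+4$, $D=2bSM^2K\ln K$, $\gamma=\min\{1,\sqrt{D/T}\}$ and $\eta=\gamma/(bK)$.
\STATE Set $C^{s,r}(\pi)=0$ for all $s\in[S]$, $r\in[M]$ and $\pi\in\Pi_r$.
\FOR{each request}
\STATE Let it be the $r$-th request for task $i$, and let $s=s_i$.
\STATE Form the distribution $\mu(\pi)\propto\exp(-\eta C^{s,r}(\pi))$ on $\Pi_r$.
\STATE Compute the rates $a_{k,j}$ and raise the credits of task $i$ (Section~\ref{sec:credit}).
\STATE Extend its shortlist $B$ and obtain the repair charges $w'_j(\pi)$ (Section~\ref{sec:shortlist}).
\STATE Set $w_j(\pi)=\kappa\sum_{k=1}^r a_{k,j}\dOne_{\pi_k=j}+w'_j(\pi)$.
\STATE With probability $\gamma$, draw a \emph{probe} $j'$ uniformly from $[K]$.
\STATE If there is a probe who has not labeled task $i$, ask that worker. Otherwise ask a member of $B$ who has not labeled it.
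\STATE If there is a probe, add $(K/\gamma)\,w_{j'}(\pi)\,l_{i,j'}$ to $C^{s,r}(\pi)$ for every $\pi\in\Pi_r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update of $C^{s,r}$ is always possible, because the probed worker has labeled the task either now or earlier. All variables in the next two subsections belong to a single task, whose index we omit.

\subsection{Credit Phase}
\label{sec:credit}

A task stores credits $x_{k,j}$ and record values $\overline z_{k,j}$ and $\overline\sigma_k$, all initially zero. At its $r$-th request we do the following for every position $k\le r$.

Let $z_{k,j}=\mu(\pi_k=j)$. Call worker $j$ \emph{heavy} if $z_{k,j}>1/(8M^3)$, and \emph{light} otherwise. Let $\sigma_k$ be the sum of $z_{k,j}$ over the light workers. Define the rates
\[
a_{k,j}=\begin{cases}
(1-\overline z_{k,j}/z_{k,j})_+&\text{if $j$ is heavy},\\
(1-\overline\sigma_k/\sigma_k)_+&\text{if $j$ is light and }\sigma_k\ge1/(8M),\\
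0&\text{otherwise},
\end{cases}
\]
and add $2a_{k,j}z_{k,j}$ to $x_{k,j}$. Then replace $\overline z_{k,j}$ by $\max\{\overline z_{k,j},z_{k,j}\}$ for every heavy $j$. If $\sigma_k\ge1/(8M)$, also replace $\overline\sigma_k$ by $\max\{\overline\sigma_k,\sigma_k\}$.

Credit is thus issued only when a record is broken. The light workers share one record, which keeps $K$ out of the final factor. We write $x_j=\sum_kx_{k,j}$ for the total credit of worker $j$, and $x(F)=\sum_{j\in F}x_j$.

\subsection{Shortlist Phase}
\label{sec:shortlist}

The shortlist is initially empty, and workers are never removed from it. Both rules below first add workers at random according to their credits. If $|B|<r$ afterwards, then $|B|=r-1$, and one more worker is added by a \emph{repair}.

\paragraph{Rule I, for fixed schedules.} Here $\kappa=96$ and $w'\equiv0$. Draw independent uniform variables $U_j\in[0,1]$ once for the task. At each request, add every $j$ with $U_j\le32x_j$.

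For a repair, let $Q=\{j:32x_j\ge1\}$, which is a subset of $B$. The \emph{level} $n$ of the repair is the largest power of two that is at most $r-|Q|$. Let $e_{j,n}$ be the probability that $j$ was added by a repair of level $n$ at an earlier request. This probability is over the randomness of Rule I alone, with the credit sequence treated as given. Put
\[
F=\{j\notin Q:e_{j,n}>4x_j/n\},
\]
and add one worker $j\notin B\cup F$, drawn with probability proportional to $x_j$. Excluding $F$ stops repeated repairs from falling on the same workers.

\paragraph{Rule II, for reactive schedules.} Let $\theta=14\lambda$ and $\kappa=4\theta$. If $x_j$ has just grown by $\Delta_j$, add $j$ with probability $1-e^{-\theta\Delta_j}$, using fresh independent coins. Also add every $j$ with $\theta x_j\ge1$.

For a repair, let $d(\pi)$ be the number of positions $k$ with $\pi_k\notin B$, and let $k(\pi)$ be the first of them. Define
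\begin{equation}
\label{eq:h}
h_k=\sum_{k'=k}^r\mu(\pi_{k'}\notin B),\qquad
\cG=\left\{\pi:h_{k(\pi)}\ge\tfrac12\text{ and }d(\pi)\le4\lambda h_{k(\pi)}\right\}.
\end{equation}
Draw $\pi$ from $\mu$ conditioned on $\cG$, and add the worker $\pi_{k(\pi)}$. The repair charges are
\[
w'_j(\pi)=\dOne_{\pi\in\cG}\,\dOne_{\pi_{k(\pi)}=j}\,/\,\mu(\cG).
\]
At a request without a repair, $w'\equiv0$.

\section{Theoretical Analysis}
\label{sec:theory}

We begin with the lower bound. It applies to all strategies, including randomized ones.

\begin{theorem}
\label{thm:lower}
For every strategy and every $c\in[0,H_M]$, there are tasks with a single context and losses in $\{0,1\}$, a fixed schedule, and a ranking policy $g$ such that
\[
\bE[L]-cL_g\ge\frac{H_M-c}{M}\left\lfloor\frac TM\right\rfloor.
\]
Hence no factor below $H_M$ is attainable.
\end{theorem}

\begin{proof}
Take $N=\lfloor T/M\rfloor$ tasks. Draw independent uniform workers $u_1,\ldots,u_N\in[M]$. Set $l_{i,j}=1$ if $j=u_i$ or $j>M$, and $l_{i,j}=0$ otherwise. Independently, draw a uniform ordering $v_1,\ldots,v_M$ of $[M]$.

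The schedule has $M$ rounds. Round $r$ requests, in order of index, the tasks with $u_i\notin\{v_1,\ldots,v_{r-1}\}$. Thus $m_i=r$ exactly when $u_i=v_r$, and $m_i$ is uniform on $[M]$. The schedule is drawn before the process starts and has at most $T$ steps.

Let $g=(v_M,v_1,\ldots,v_{M-1})$. On a task with $m_i=r<M$, this ranking asks $v_M,v_1,\ldots,v_{r-1}$ and has loss $0$. On a task with $m_i=M$ it has loss $1$. So $\bE[L_g]=N/M$.

Now fix $i$ and $r$. Condition on the random bits of the strategy, on $u_{i'}$ for all $i'\ne i$, on $v_1,\ldots,v_{r-1}$, and on the event $m_i=r$. This determines the first $r$ rounds of the schedule and the losses of all other tasks. The worker $u_i$ is then uniform on
\[
V=[M]\setminus\{v_1,\ldots,v_{r-1}\}.
\]
Let $A$ be the set of $r$ workers whom the strategy would ask about task $i$ in these rounds if every worker in $[M]$ had loss $0$ on it. The set $A$ is determined by the conditioning, and the actual run agrees with this hypothetical run until $u_i$ is asked about task $i$.

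If $A\not\subseteq[M]$, the strategy therefore has loss at least $1$ on task $i$. Otherwise $A$ meets $V$, because $|A|=r$. Then $u_i\in A$, and the strategy has loss at least $1$, with probability at least $1/|V|$. Consequently
\[
\bE[L]\ge\frac NM\sum_{r=1}^M\frac1{M-r+1}=\frac NM H_M.
\]
The average of $L-cL_g$ is at least $(H_M-c)N/M$, so some realization of the losses and the schedule has the stated property.
\end{proof}

The next theorem shows that the logarithmic order is correct for fixed schedules.

\begin{theorem}
\label{thm:upper}
For all losses and every ranking policy $g$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] With Rule I and any fixed schedule,
\[
\bE[L]\le768\lambda\,L_g+29M\sqrt{SKT\ln K}.
\]
\item[(b)] With Rule II and any reactive schedule,
\[
\bE[L]\le450\lambda^2\,\bE[L_g]+22M\sqrt{\lambda SKT\ln K}.
\]
\end{enumerate}
\end{theorem}

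\begin{proof}
We use Lemmas~\ref{lm:credit}--\ref{lm:repair}, which are stated below. Let $\mu_t$ be the distribution used at step $t$, and let $c_t(\pi)=\sum_jw_j(\pi)l_{i_t,j}$ be the charge of $\pi$ at that step. Let $g^t$ be the first $r$ entries of $g(s_{i_t})$, where $r$ is the request number at step $t$. Put
\[
\Gamma=\sum_t\langle\mu_t,c_t\rangle,\qquad\Gamma_g=\sum_tc_t(g^t).
\]
Write $\Gamma=\Gamma^{\mathrm{cr}}+\Gamma^{\mathrm{rep}}$, where $\Gamma^{\mathrm{rep}}$ is the contribution of $w'$.

\emph{The charges cover the loss.} Let $B^i$ and $x^i$ be the final shortlist and total credits of task $i$. By the definition of the credits,
\[
\sum_{i,j}l_{i,j}x^i_j=\frac2\kappa\,\Gamma^{\mathrm{cr}}.
\]
Every worker asked about task $i$ is a probe or a member of $B^i$. We claim that
\begin{equation}
\label{eq:cover}
\bE[L]\le\gamma T+\bE\sum_i\sum_{j\in B^i}l_{i,j}\le\gamma T+\bE[\Gamma].
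\end{equation}

In case (a), the distributions $\mu_t$ and all credits are functions of the losses, the schedule and the probes. They do not depend on the randomness of Rule I. We condition on the probes and apply Lemma~\ref{lm:round}, whose hypothesis holds by Lemma~\ref{lm:credit}. This gives $\bP(j\in B^i)\le48\,\bE[x^i_j]$, and \eqref{eq:cover} follows from $\kappa=96$.

In case (b), a coin adds $j$ with conditional probability at most $\theta\Delta_j$ at each request, so with total probability at most $\theta\bE[x^i_j]$. Also $\bP(\theta x^i_j\ge1)\le\theta\bE[x^i_j]$. These additions have expected loss at most $(4\theta/\kappa)\bE[\Gamma^{\mathrm{cr}}]=\bE[\Gamma^{\mathrm{cr}}]$. A repair adds $j$ with conditional probability $\sum_\pi\mu(\pi)w'_j(\pi)$, so the repairs have expected loss $\bE[\Gamma^{\mathrm{rep}}]$. This proves \eqref{eq:cover}.

\emph{The weights compete with $g$.} Let $\widehat c_t(\pi)$ be the amount added to $C^{s,r}(\pi)$ at step $t$. Its expectation over the probe is $c_t(\pi)$. Since $0\le w_j(\pi)\le b$, we have $\eta\widehat c_t(\pi)\in[0,1]$. As $e^{-y}\le1-y/2$ on $[0,1]$, step $t$ lowers $\ln\sum_\pi\exp(-\eta C^{s,r}(\pi))$ by at least $\eta\langle\mu_t,\widehat c_t\rangle/2$. This quantity starts at $\ln|\Pi_r|\le r\ln K$ and is at least $-\eta C^{s,r}(\pi)$ for each $\pi$. Summing over the steps that belong to one pair $(s,r)$ gives
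\[
\sum_t\langle\mu_t,\widehat c_t\rangle\le2\sum_t\widehat c_t(g^t)+\frac{2r\ln K}\eta.
\]
We sum over $(s,r)$ and take expectations to get $\bE[\Gamma]\le2\bE[\Gamma_g]+D/\gamma$. Together with \eqref{eq:cover}, this yields
\begin{equation}
\label{eq:main}
\bE[L]\le2\,\bE[\Gamma_g]+2\sqrt{DT}
\end{equation}
when $D\le T$. When $D>T$, \eqref{eq:main} holds because $L\le T$.

\emph{The charges to $g$ are small.} On task $i$, the worker $g_k(s_i)$ contributes to $\Gamma_g$ only if $m_i\ge k$. By Lemma~\ref{lm:credit}, the rates of this worker at position $k$ sum to at most $4\lambda$. So in case (a), $\Gamma_g\le4\kappa\lambda L_g=384\lambda L_g$. In case (b), Lemma~\ref{lm:repair} bounds the repair charges, and
\[
\bE[\Gamma_g]\le(4\kappa\lambda+1)\bE[L_g]\le225\lambda^2\,\bE[L_g].
\]
Substituting into \eqref{eq:main}, with $b=100$ in case (a) and $b\le60\lambda$ in case (b), completes the proof.
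\end{proof}

The first lemma says that little is charged for the credits, yet enough credit lies outside any shortlist that is too small.

\begin{lemma}
\label{lm:credit}
For any task and any sequence of distributions $\mu$, the following hold.
\begin{enumerate}
\item[(i)] For all $k$ and $j$, the rates $a_{k,j}$ sum to at most $4\lambda$ over the requests for the task.
\item[(ii)] After the credit phase of request $r$, let $B\subseteq[K]$ be any set with $|B|<r$, and define $h_k$ by \eqref{eq:h}. If $h_k\ge1/2$, then $\sum_{k'\ge k}\sum_{j\notin B}x_{k',j}\ge h_k$. In particular,
\begin{equation}
\label{eq:enough}
x([K]\setminus B)\ge r-|B|.
\end{equation}
\end{enumerate}
\end{lemma}

The second lemma is an online rounding statement. Its guarantee holds for each worker separately. This is needed because the losses of the workers not yet asked are unknown.

\begin{lemma}
\label{lm:round}
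Let $0\le x^{(1)}\le x^{(2)}\le\cdots$ be deterministic credit vectors such that $x^{(r)}$ satisfies \eqref{eq:enough} for every set $B$ with $|B|<r$. Then Rule I is well defined. After request $r$, its shortlist always has at least $r$ members, and it contains each worker $j$ with probability at most $48x^{(r)}_j$.
\end{lemma}

A reactive schedule can choose to revisit the tasks on which the rounding was unlucky, so repairs need not be rare. The third lemma shows that a fixed ranking is nevertheless rarely charged for them.

\begin{lemma}
\label{lm:repair}
At every repair of Rule II, $\mu(\cG)\ge1/4$, and hence $w'_j(\pi)\le4$. For every reactive schedule and every ranking policy $g$, the repair charges contribute at most $\bE[L_g]$ to $\bE[\Gamma_g]$.
\end{lemma}

The three lemmas are proved in the Appendix. When each task is requested at most twice, a different strategy meets the lower bound exactly.

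\begin{theorem}
\label{thm:two}
For $M=2$, there is a strategy such that, for all losses, every reactive schedule and every ranking policy $g$,
\[
\bE[L]\le\tfrac32\,\bE[L_g]+4\sqrt{SKT\ln K}.
\]
\end{theorem}

\begin{proof}
For each context, keep one exponential weights distribution on $\Pi_2$ for first requests and another on $\Pi_2$ for second requests. Let $\mu$ be the current one. We will define charges $w_j(\pi)\in[0,3/2]$ such that $q_j=\sum_\pi\mu(\pi)w_j(\pi)$ is a distribution on the workers not yet asked. The strategy draws $j_t$ from $q$ and updates the weights with
\[
\widehat c_t(\pi)=w_{j_t}(\pi)\,l_{i_t,j_t}/q_{j_t}.
\]
Since $\mu$ has full support, this is an unbiased estimate of $c_t(\pi)=\sum_jw_j(\pi)l_{i_t,j}$.

At a second request, the list $\pi$ recommends $\pi_2$ if that worker has not been asked, and $\pi_1$ otherwise. We let $w(\pi)$ be the indicator vector of the recommended worker.

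At a first request, define for each distribution $q$ on $[K]$
\[
W_j(q)=\sum_\pi\mu(\pi)\dOne_{\pi_1=j}\left(\tfrac32-q_{\pi_2}\right),\qquad\omega(q)=\sum_jW_j(q)\ge\tfrac12.
\]
By Brouwer's theorem, some $q$ satisfies $W(q)=\omega q$ with $\omega=\omega(q)$. We set $w_j(\pi)=\dOne_{\pi_1=j}(\frac32-q_{\pi_2})/\omega$ and show that $\omega\ge1$. Let $p=q_{j^*}$ be the largest entry of $q$, and let $\alpha=\mu(\pi_1=j^*)$. We always have $q_{\pi_2}\le p$, and $q_{\pi_2}\le1-p$ if $\pi_1=j^*$. Therefore
\[
\omega p\ge\alpha\left(\tfrac12+p\right),\qquad\omega(1-p)\ge(1-\alpha)\left(\tfrac32-p\right).
\]
With the concave function $f(y)=y/(\frac12+y)$, these give
\[
1\le\omega\,\bigl(f(p)+f(1-p)\bigr)\le2\omega f(\tfrac12)=\omega.
\]

Consider a task $i$ that is requested at least once, and write $g(s_i)=(g_1,g_2)$. This list is charged at most $(\frac32-q_{g_2})l_{i,g_1}$ at the first request. At a second request it is charged $l_{i,g_1}$ if $g_2$ was asked first, and $l_{i,g_2}$ otherwise. The worker $g_2$ is asked first with conditional probability $q_{g_2}$. So the expected total charge to $g$ is at most $\frac32\bE[L_g]$.

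For nonnegative losses, exponential weighting with rate $\eta$ on at most $K^2$ lists satisfies
\[
\sum_t\langle\mu_t,\widehat c_t\rangle\le\sum_t\widehat c_t(\pi)+\frac{2\ln K}\eta+\frac\eta2\sum_t\langle\mu_t,\widehat c_t^{\,2}\rangle
\]
for every $\pi$. This is the potential argument in the proof of Theorem~\ref{thm:upper}, with $e^{-y}\le1-y+y^2/2$. Here $\langle\mu_t,\widehat c_t\rangle=l_{i_t,j_t}$, and the conditional mean of $\langle\mu_t,\widehat c_t^{\,2}\rangle$ is at most $3K/2$. Summing over the $2S$ distributions gives
\[
\bE[L]\le\tfrac32\,\bE[L_g]+\frac{4S\ln K}\eta+\frac34\eta KT.
\]
The choice $\eta=4\sqrt{S\ln K/(3KT)}$ proves the claim.
\end{proof}

\begin{remark}
The construction for $M=2$ is allowed for every $M\ge2$. It shows that the worst-case regret against rankings is at least $\lfloor T/2\rfloor/4$. This does not contradict the theorem of \citet{zhang15}, in which workers may be repeated. It shows that no change to worker selection can extend that theorem to distinct workers and arbitrary schedules.
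\end{remark}

\begin{remark}
The hard instance need not have a bad crowd. For $K=M\ge3$, each worker has accuracy $1-1/M$, and the majority of the full crowd is correct on every task. The loss is then both the true error and the disagreement with that majority. A pure exploration phase on additional independent tasks reveals nothing about the schedule, so it does not help. For $K=M=2$ and equal voting weights, the hard schedule always requests a task of lowest confidence, and only its tie-breaking is adversarial. We make no such claim for larger $M$.
\end{remark}

\begin{remark}
BBTA measures a label against the running vote, and its analysis lets losses vary from step to step. Theorem~\ref{thm:lower} applies to a model with arbitrary per-step losses as well. The upper bounds do not, and no finite factor is attainable in that model. To see this, let $K=M=2$ and request every task once with zero losses. Then request every task again, with loss $1$ for one worker chosen at random and loss $0$ for the other. The ranking that puts the chosen worker first has loss $0$, while any strategy pays on half of the tasks in expectation.
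\end{remark}

\section{Review of Existing Methods}
\label{sec:exist}

We now describe the closest earlier results and the ideas that our proofs take from elsewhere.

\subsection{Single and Multiple Plays}

With one label per task, the problem consists of $S$ ordinary adversarial bandits. The minimax regret is then of order $\sqrt{SKT}$ for $T\ge SK$ \citep{auer02,audibert09}. \citet{kale10} obtain sublinear regret for slates of a fixed size. \citet{wang21} allow the number of plays to vary and compare with nested sets of arms, which is our ranking benchmark. In their model, the number of plays is announced and each round is finished before the next begins. Theorem~\ref{thm:lower} shows that such guarantees fail when rounds are interleaved and their lengths are unknown.

\subsection{Sleeping Bandits and Repetition Constraints}

One may regard the workers who have already labeled a task as asleep. Exp4 has sublinear regret against every policy that picks the highest-ranked awake arm \citep{auer02,kleinberg10}. That policy inherits the earlier choices of the strategy, so it can recommend the same worker at every request for a task. At request $r$, its choice is among the first $r$ workers of the ranking. Its loss is therefore at most $ML_g$, which gives the factor $M$ quoted in Section~\ref{sec:intro}. We know of no better factor that follows from earlier work.

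In blocking bandits, a played arm is unavailable for a fixed time \citep{basu19}. Online collaborative filtering has the same constraint as ours, with users in place of tasks \citep{bresler14}, and \citet{pasteris24} allow users to arrive in an adversarial order. Those guarantees depend on exact or approximate cluster structure in the preferences. Our loss matrix is arbitrary.

\subsection{Discussion}

The harmonic sum in Theorem~\ref{thm:lower} comes from the elimination argument for uniform metrical task systems and paging \citep{borodin92,fiat91}. Here the schedule plays the part of the page requests. By dropping all tasks on which one worker errs, it makes that worker free of loss, and a strategy that has already used the worker must take another risk.

Keeping one learner per position follows ranked bandits \citep{radlinski08}. Charging experts with confidence weights is related to \citet{blum07}. Issuing credit only at record values, at a logarithmic cost, is the principle of one-way trading \citep{elyaniv01}. Solving a fractional problem and rounding it online is the approach of \citet{bansal12} to weighted paging. Their rounding sorts pages by known costs, whereas Lemma~\ref{lm:round} works without costs. Independent rounding followed by a repair is also standard. The additional step in Lemma~\ref{lm:round} is the cap on repairs at each level, which avoids a union bound over requests and thus a second logarithm.

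\section{Conclusions and Future Work}
\label{sec:conclusion}

We studied bandit-based task assignment with fixed, observable losses when tasks are revisited and workers may not be repeated. Sublinear regret against the best ranking is impossible. The optimal loss factor is $\Theta(\log M)$ for fixed schedules and lies between $H_M$ and $O(\log^2M)$ for reactive ones. It equals $3/2$ for both when $M=2$. Three questions remain open.
\begin{itemize}
\item Is $H_M$ the exact factor for fixed schedules when $M\ge3$? The constants in Theorem~\ref{thm:upper} are large, and they improve on the factor $M$ only for large $M$.
\item Is a factor $O(\log M)$ attainable for reactive schedules?
\item Can the factors in Theorem~\ref{thm:upper} be attained in polynomial time? As described, Algorithm~\ref{alg} enumerates lists of workers, and Rule I computes exact repair probabilities.
\end{itemize}

\appendix
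\section*{Appendix}

\section{Proof of Lemma~\ref{lm:credit}}

(i) For record values $0=y_0<y_1<\dots<y_n$, the inequality $1-1/y\le\ln y$ gives
\[
\sum_{m=1}^n\left(1-\frac{y_{m-1}}{y_m}\right)\le1+\ln\frac{y_n}{y_1}.
\]
Positive values of $\overline z_{k,j}$ lie in $[1/(8M^3),1]$, and positive values of $\overline\sigma_k$ lie in $[1/(8M),1]$. So the rates $a_{k,j}$ sum to at most
\[
2+\ln(8M^3)+\ln(8M)=2+\ln4+4\ln(2M)\le4\lambda.
\]

(ii) Fix a position $k\le r$. The credit that $j$ has received while heavy is $2\overline z_{k,j}$. Let $2y_j$ be the credit it has received while light. Then
\[
\sum_jy_j=\overline\sigma_k\ge\sigma_k-\frac1{8M},\qquad y_j\le\frac M{8M^3}.
\]
Since $|B|<M$, it follows that $\sum_{j\notin B}y_j\ge\sigma_k-1/(4M)$. Every currently heavy worker has $\overline z_{k,j}\ge z_{k,j}$. Hence
\[
\sum_{j\notin B}x_{k,j}\ge2\mu(\pi_k\notin B)-\frac1{2M}.
\]
Summing over the positions from $k$ to $r$ gives at least $2h_k-1/2$. This is at least $h_k$ when $h_k\ge1/2$. Every list in $\Pi_r$ has at least $r-|B|$ entries outside $B$, so $h_1\ge r-|B|\ge1$. The case $k=1$ thus gives \eqref{eq:enough}.\qed

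\section{Proof of Lemma~\ref{lm:round}}

Put $x^{(0)}=0$ and $Q_r=\{j:32x^{(r)}_j\ge1\}$. These sets increase with $r$. The level and the set $F$ at each request are deterministic. We prove by induction on $r$ that the rule is well defined and that, counting the repairs up to and including request $r$,
\begin{equation}
\label{eq:inv}
e_{j,n}\le8x^{(r)}_j/n\quad\text{for every worker $j$ and every level $n$.}
\end{equation}
If $|Q_r|\ge r$, no repair occurs and \eqref{eq:inv} persists. Otherwise, let $n$ be the level of request $r$, so that $n\le r-|Q_r|<2n$. Let $F$ be the set defined by Rule I at this request, and put $X=x^{(r)}(F)$.

We first show that $X\le n/2$. Suppose that $X>n/2$. Let $R$ be the number of workers of $F$ added by repairs of level $n$ before request $r$. By the definition of $F$,
\begin{equation}
\label{eq:many}
\bE[R]>4X/n.
\end{equation}
Let $r_0\le r$ be the first request with $x^{(r_0)}(F)\ge X/4$. By the induction hypothesis, the requests before $r_0$ contribute at most $8x^{(r_0-1)}(F)/n\le2X/n$ to $\bE[R]$.

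For the requests from $r_0$ on, define
\[
Y=\bigl|\{j\in F:U_j\le32x^{(r_0)}_j\}\bigr|.
\]
These $Y$ workers are on the shortlist before any repair at a request $r'\ge r_0$. Just after a repair of level $n$ at a request $r'\in[r_0,r)$, the shortlist has exactly $r'$ members and contains $Q_{r'}$. The set $Q_{r'}\subseteq Q_r$ is disjoint from $F$. So at that moment
\[
|B\cap F|\le r'-|Q_{r'}|<2n.
\]
Applying this to the last such repair shows that the requests from $r_0$ on contribute at most $(2n-Y)_+$ to $R$.

Every $j\in F$ has $32x^{(r_0)}_j<1$. Thus $Y$ is a sum of independent Bernoulli variables, with mean $\nu=32x^{(r_0)}(F)\ge8X>4n$ and variance at most $\nu$. The inequality $(y-a)_+\le y^2/(4a)$, with $y=\nu-Y$ and $a=\nu/2$, gives
\[
\bE(2n-Y)_+\le\bE\left(\frac\nu2-Y\right)_+\le\frac{\bE(\nu-Y)^2}{2\nu}\le\frac12.
\]
Hence $\bE[R]\le2X/n+1/2$. With \eqref{eq:many}, this implies $X<n/4$, a contradiction.

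Now suppose that a repair occurs at request $r$. By \eqref{eq:enough}, the workers outside $Q_r$ have total credit at least $n$. The set $B\setminus Q_r$ has fewer than $2n$ members, each with credit below $1/32$. Therefore
\[
x^{(r)}\bigl([K]\setminus(B\cup F)\bigr)\ge n-\frac n{16}-\frac n2\ge\frac n4.
\]
The repair is thus well defined, and it selects $j$ with probability at most $4x^{(r)}_j/n$. It can select only workers outside $Q_r\cup F$, for whom $e_{j,n}\le4x^{(r)}_j/n$ beforehand. This proves \eqref{eq:inv}.

The bound $|B|\ge r$ holds by construction. Adding the threshold step and all levels, we obtain
\[
\bP(j\in B)\le32x^{(r)}_j+\sum_{n=1,2,4,\ldots}\frac{8x^{(r)}_j}n=48x^{(r)}_j,
\]
as required.\qed

\section{Proof of Lemma~\ref{lm:repair}}

Consider a repair at request $r$, and put $h_{r+1}=0$. The sequence $h_k$ is nonincreasing, $h_1\le M$, and $\mu(\pi_k\notin B)=h_k-h_{k+1}$. Hence
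\[
\mu\left(h_{k(\pi)}<\tfrac12\right)\le\sum_{k:\,h_k<1/2}(h_k-h_{k+1})<\frac12.
\]
Moreover, $h_{k(\pi)}\ge h_k$ at every position $k$ with $\pi_k\notin B$. So
\[
\sum_\pi\mu(\pi)\frac{d(\pi)}{\max\{h_{k(\pi)},1/2\}}
\le\sum_{k=1}^r\frac{h_k-h_{k+1}}{\max\{h_k,1/2\}}
\le\int_0^M\frac{dy}{\max\{y,1/2\}}=\lambda.
\]
By Markov's inequality, the ratio on the left exceeds $4\lambda$ with probability at most $1/4$. The two estimates give $\mu(\cG)\ge1/4$.

For the second claim, fix a task $i$, write $g_k=g_k(s_i)$, and fix $1\le k\le r\le M$. Let $\pi^*=(g_1,\ldots,g_r)$, and let $P$ be the set of its entries. Let $E_{k,r}$ be the event that task $i$ has a repair at its $r$-th request, with $\pi^*\in\cG$ and $k(\pi^*)=k$. We show that
\begin{equation}
\label{eq:rare}
\bP(E_{k,r})\le e^{-\lambda}\,\bP(m_i\ge k).
\end{equation}

Condition on the history up to the arrival of the $k$-th request for task $i$, and let $B_0$ be the shortlist at that time. Define $\xi_j=\theta\sum_{k'\ge k}x_{k',j}$, which is zero at that time. From then on, consider
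\[
Z=\prod_{j\notin P\cup B_0}Z_j,\qquad
Z_j=\begin{cases}e^{\xi_j/2}&\text{if }j\notin B,\\ 1/2&\text{if }j\in B.\end{cases}
\]
Initially $Z=1$. We treat a credit phase and the coins that follow it as a single transition.

Suppose that $j\notin B$ and that $\xi_j$ grows by $\delta$ in a transition. Then $\delta\le\theta\Delta_j$, so the coin of $j$ fails with probability at most $e^{-\delta}$. The conditional mean of the new $Z_j$ is therefore at most
\[
e^{-\delta}e^{(\xi_j+\delta)/2}+\frac{1-e^{-\delta}}2
\le e^{\xi_j/2}\left(e^{-\delta/2}+\frac{1-e^{-\delta}}2\right)\le e^{\xi_j/2},
\]
where the last step uses $y+(1-y^2)/2\le1$. The coins are conditionally independent. Every other addition to $B$ can only decrease $Z$, and requests for other tasks leave it unchanged. So $Z$ is a nonnegative supermartingale under any reactive schedule. By the maximal inequality, it reaches $e^\lambda$ with conditional probability at most $e^{-\lambda}$.

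On $E_{k,r}$, consider the moment just before the repair, and let $d=d(\pi^*)=|P\setminus B|$. Since $\pi^*\in\cG$, we have $h_k\ge1/2$ and $d\le4\lambda h_k$. Lemma~\ref{lm:credit} gives $\sum_{j\notin B}\xi_j\ge\theta h_k$. Every $j\notin B$ has $\xi_j\le\theta x_j<1$, so
\[
\sum_{j\notin P\cup B}\xi_j\ge\theta h_k-d.
\]
Also $|B\setminus P|=d-1$, because $|B|=r-1$. With $\theta=14\lambda$, we obtain
\[
\ln Z\ge\frac{\theta h_k-d}2-d\ln2\ge7\lambda h_k-\frac54d\ge2\lambda h_k\ge\lambda.
\]
This proves \eqref{eq:rare}.

The repair charge to $g$ on $E_{k,r}$ is at most $4l_{i,g_k}$, and these events account for all repair charges to $g$ on task $i$. Since $4Me^{-\lambda}=2/e<1$, their expected sum is at most
\[
\sum_{k=1}^M\sum_{r=k}^M4e^{-\lambda}\,l_{i,g_k}\,\bP(m_i\ge k)\le\bE\sum_{k=1}^{m_i}l_{i,g_k}.
\]
Summing over the tasks proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2009)]{audibert09}
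Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In \emph{Conference on Learning Theory}.

\bibitem[Auer et~al.(2002)]{auer02}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Bansal et~al.(2012)]{bansal12}
Bansal, N., Buchbinder, N., and Naor, J. (2012). A primal-dual randomized algorithm for weighted paging. \emph{Journal of the ACM}, 59(4).

\bibitem[Basu et~al.(2019)]{basu19}
Basu, S., Sen, R., Sanghavi, S., and Shakkottai, S. (2019). Blocking bandits. arXiv:1907.11975.

\bibitem[Blum and Mansour(2007)]{blum07}
Blum, A. and Mansour, Y. (2007). From external to internal regret. \emph{Journal of Machine Learning Research}, 8:1307--1324.

\bibitem[Borodin et~al.(1992)]{borodin92}
Borodin, A., Linial, N., and Saks, M.~E. (1992). An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39(4):745--763.

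\bibitem[Bresler et~al.(2014)]{bresler14}
Bresler, G., Chen, G.~H., and Shah, D. (2014). A latent source model for online collaborative filtering. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Chen et~al.(2013)]{chen13}
Chen, X., Lin, Q., and Zhou, D. (2013). Optimistic knowledge gradient policy for optimal budget allocation in crowdsourcing. In \emph{International Conference on Machine Learning}.

\bibitem[Dawid and Skene(1979)]{dawid79}
Dawid, A.~P. and Skene, A.~M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28(1):20--28.

\bibitem[Donmez et~al.(2009)]{donmez09}
Donmez, P., Carbonell, J.~G., and Schneider, J. (2009). Efficiently learning the accuracy of labeling sources for selective sampling. In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}.

\bibitem[El-Yaniv et~al.(2001)]{elyaniv01}
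El-Yaniv, R., Fiat, A., Karp, R.~M., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. \emph{Algorithmica}, 30(1):101--139.

\bibitem[Fiat et~al.(1991)]{fiat91}
Fiat, A., Karp, R.~M., Luby, M., McGeoch, L.~A., Sleator, D.~D., and Young, N.~E. (1991). Competitive paging algorithms. \emph{Journal of Algorithms}, 12(4):685--699.

\bibitem[Kale et~al.(2010)]{kale10}
Kale, S., Reyzin, L., and Schapire, R.~E. (2010). Non-stochastic bandit slate problems. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Kleinberg et~al.(2010)]{kleinberg10}
Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80(2--3):245--272.

\bibitem[Pasteris et~al.(2024)]{pasteris24}
Pasteris, S., Vitale, F., Herbster, M., Gentile, C., and Panisson, A. (2024). Adversarial online collaborative filtering. In \emph{Algorithmic Learning Theory}.

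\bibitem[Radlinski et~al.(2008)]{radlinski08}
Radlinski, F., Kleinberg, R., and Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. In \emph{International Conference on Machine Learning}.

\bibitem[Wang and Masoud(2021)]{wang21}
Wang, Y. and Masoud, N. (2021). Adversarial online learning with variable plays in the pursuit-evasion game: Theoretical foundations and application in connected and automated vehicle cybersecurity. \emph{IEEE Access}, 9:142475--142488.

\bibitem[Zhang et~al.(2015)]{zhang15}
Zhang, H., Ma, Y., and Sugiyama, M. (2015). Bandit-based task assignment for heterogeneous crowdsourcing. arXiv:1507.05800.

\end{thebibliography}

\end{document}
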